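\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,amsfonts}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Linearly Many Contingencies Determine Transient $N-k$ Security up to a Margin in Redundant Oscillator Networks and Lossless Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Power grids and other oscillator networks must remain synchronized when lines fail. Checking this directly for every failure of $k$ out of $m$ lines takes of order $m^k$ nonlinear simulations, each over an unbounded time horizon. We prove that, for fixed $k$ and a fixed margin on the phase differences, a number of outage patterns proportional to $m$ is enough. The result holds for the first- and second-order Kuramoto model on any topology, with lines opened and reclosed at up to $k$ arbitrary instants. It assumes that the outages stay a fixed distance from islanding the network, and that the loading relative to the weakest coupling and the inertia relative to the damping are bounded. Every line then has a watch list, of size independent of the network, that determines its phase difference to within the margin until the limits are first violated. A randomized algorithm uses this structure to screen all such contingencies in nearly linear time, with very large constants. Without the margin, no algorithm runs in time $m^{o(k)}$ unless the exponential time hypothesis fails.
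\end{abstract}

\maketitle

\section{Introduction}

Many networks of coupled oscillators function only while neighboring phases stay close together. When an edge fails, its flow is rerouted, and the resulting transient can drive distant edges beyond their limits. Several failures can interact, so that a set of individually harmless edges becomes dangerous. A basic question is how many of these combinations must be examined before a network can be declared safe.

The question is most pressing for electric power grids~\cite{witthaut2022}. A grid is called $N-k$ secure if it withstands the loss of any $k$ lines. With $m$ lines there are of order $m^k$ cases, and the failures need not be simultaneous. Nor is it enough to check steady states, since transient overloads can trigger cascades that a static analysis misses~\cite{schaefer2018}.

For a single network configuration, linear approximations give effective conditions for phase locking~\cite{dorfler2013,jafarpour2019}. Building on the convex formulation of Ref.~\cite{hartmann2024}, Ba\v{c}i\'c et al.\ obtained edge-wise a posteriori error bounds for arbitrary feasible approximations, and named contingency screening as one use of such approximations~\cite{bacic2026}. They later treated uncertain couplings~\cite{bacic2026b}. Multiple outages have been studied in linear models through integer programming~\cite{bienstock2010}, through their collective effects~\cite{kaiser2020}, and through certified pruning of outage pairs~\cite{turitsyn2012,thacker2026}. Turitsyn and Kaplunovich proposed extending such guarantees to general $k$, to nonlinear flows and to cascades~\cite{turitsyn2012}. Certified screening of outage pairs is now available for steady states of the full AC equations~\cite{certified2026}. For transients there are stability certificates~\cite{vu2017,chertkov2026} and fast screening methods for single faults~\cite{almada2026}. To our knowledge, none of these works reduces transient $N-k$ security to linearly many cases with arbitrarily small conservatism.

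Here we prove such a reduction for lossless networks with fixed voltage magnitudes. We fix $k$, a margin $\eps$, and bounds on three dimensionless quantities that measure loading, inertia and distance from islanding. Every line then has a \emph{watch list} of bounded size, and ignoring all outages outside this list changes its phase difference by at most $\eps$ (Theorem~\ref{thm:watch}). One list serves for all switching times and for the whole transient, until a limit is violated. No assumption is made on degrees, geometry or spectral gap, so the transient may last arbitrarily long and spread over the entire network. As a consequence, all contingencies can be screened in nearly linear time (Theorem~\ref{thm:algo}). We also show that the margin, the loading bound and the distance from islanding cannot be dropped.

\section{Background and Notation}

Consider a connected network with node set $\VV$, a set $\EE$ of $m\ge2$ oriented lines, node-edge incidence matrix $E$, and couplings $K_e>0$. Parallel lines are allowed. While the lines in $S\subseteq\EE$ are open, the phases obey
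\begin{align}
 M_n\ddot\theta_n+D_n\dot\theta_n
 =p_n-\sum_{e\notin S}E_{n,e}K_e\sin x_e ,\qquad n\in\VV,
 \label{eq:swing}
\end{align}
where $x_e$ is the phase difference across $e$. The inertias $M_n\ge0$ and dampings $D_n>0$ form diagonal matrices $M$ and $D$. This covers the Kuramoto model, the swing equations, and mixtures of the two.

The network starts at rest in a fixed point $\theta^0$ of the intact system, whose phase differences have principal values $x^0_e\in[-\gamma,\gamma]$ with $\gamma<\pi/2$. Its winding vector is arbitrary. We follow the phases as real numbers and write $u=\theta-\theta^0$ and $x=x^0+E^\top u$.

A \emph{pattern} is a sequence $\bS=(S_1,\dots,S_k)$ of line sets with $|S_1\cup\dots\cup S_k|\le k$. A \emph{contingency} is a pattern together with times $0=t_1\le\dots\le t_k<t_{k+1}=\infty$. During stage $l$, that is for $t\in[t_l,t_{l+1})$, exactly the lines of $S_l$ are open. Phases and momenta are continuous across the switchings. Constant patterns describe simultaneous outages, increasing patterns describe successive failures, and general patterns include reclosure. The \emph{restriction} of $\bS$ to a set $\WW$ is $\bS\cap\WW=(S_1\cap\WW,\dots,S_k\cap\WW)$.

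We call a pattern \emph{$\gamma'$-secure} if, for every choice of switching times, all lines in service satisfy $|x_e(t)|\le\gamma'$ at all times.

Let $F$ equal the sine on $[-\gamma,\gamma]$ and follow its tangents outside this interval. With $c=\cos\gamma$, we have $c\le F'\le1$, and $F'$ is $1$-Lipschitz. \emph{From now on, trajectories solve Eq.~\eqref{eq:swing} with $F$ in place of the sine.} By uniqueness of solutions, they coincide with the physical trajectories until a line in service first exceeds $\gamma$. Define
\begin{align}
 \Gamma(\bS)=\sup\big\{|x_e(t)| : \text{all switching times},\ 1\le l\le k,\ t\in[t_l,t_{l+1}),\ e\notin S_l\big\}.
\end{align}
For every $\gamma'\le\gamma$, the pattern $\bS$ is then $\gamma'$-secure in the physical model if and only if $\Gamma(\bS)\le\gamma'$.

Loading and inertia are assumed to satisfy
\begin{align}
 \frac{\max_e K_e\sin^2x_e^0}{\min_e K_e}\le\kappa,
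 \qquad
 \max_n\frac{M_n}{D_n}\cdot\max_n\frac{2\sum_{e\ni n}K_e}{D_n}\le Q .
 \label{eq:assumptions}
\end{align}
Uniform couplings allow $\kappa=1$, and the first-order model has $Q=0$. Both conditions are independent of the units of power and time. We choose these units so that $\min_eK_e=1$ and $\max_n 2\sum_{e\ni n}K_e/D_n=1$. Then $M_n\le QD_n$ for all $n$.

\section{Algebraic graph theory of line outages}

Let $W=\operatorname{diag}(K_e\cos x^0_e)$ and $B=W^{1/2}E^\top$, so that $B^\top B$ is the Laplacian at the operating point. Let $\Pi=B(B^\top B)^+B^\top$ be the orthogonal projector onto $U=\operatorname{range}(B)$. Unlabeled norms are Euclidean or spectral. The \emph{redundancy} of a set of lines is
\begin{align}
 \rho(S)=\min_{y\in U,\ \|y\|=1}\ \sum_{e\notin S}y_e^2=1-\lambda_{\max}(\Pi_{S,S}),
 \label{eq:rho}
\end{align}
with $\rho(\emptyset)=1$. It vanishes exactly when opening $S$ disconnects the network. For a single line it is the usual denominator of the line outage distribution factors.

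Fix $\sigma\in(0,1]$. A set of at most $k$ lines is \emph{admissible} if $\rho(S)\ge\sigma$. A pattern, or a contingency, is admissible if all its sets are. Restrictions of admissible patterns are admissible.

Throughout, a \emph{constant} depends only on $k,\gamma,\sigma,\kappa,Q$ and on tolerances fixed before it. It never depends on the network otherwise. The letter $C$ denotes constants that may change from line to line.

Put $R=BD^{-1/2}$ and $\Lambda=RR^\top$. Our unit of time and Gershgorin's theorem give $\|R\|\le1$. The matrix $\Lambda$ has range $U$, and its positive eigenvalues are at least
$\lambda:=c/(|\VV|^2\max_nD_n)$.
Indeed, if $\sum_nD_nu_n=0$ and $\omega=\max u-\min u$, then $\|Bu\|^2\ge c\omega^2/|\VV|$ and $u^\top Du\le|\VV|\omega^2\max_nD_n$.

The response on a time scale $h$ will be described by the matrix $\psi(h\Lambda)$, where
\begin{align}
 \psi(a)=\frac{a}{1+2a/c}.
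\end{align}
A network can have many time scales, but any one vector distinguishes only a few of them.

\begin{lem}[Few effective time scales]
\label{lem:net}
For every unit vector $v$ and every $\delta>0$, the set $\{\psi(h\Lambda)v:h>0\}$ is a union of at most $1+\delta^{-2}$ sets of diameter at most $\delta$.
\end{lem}

\begin{proof}
On $[0,\infty)$ the function $\psi$ is increasing with values in $[0,1]$. For $h<h'$, the matrix $Y=\psi(h'\Lambda)-\psi(h\Lambda)$ therefore satisfies $0\preceq Y\preceq I$, so $\|Yv\|^2\le v^\top Yv$. Cover $[0,1]$ by intervals of length $\delta^2$, and group the values of $h$ by the interval containing $v^\top\psi(h\Lambda)v$.
\end{proof}

\section{Convex formulation of the switched dynamics}

We use the edge variables $y=Bu=W^{1/2}(x-x^0)\in U$. Since $W_e\ge c$, an error in $y_e$ causes an error in $x_e$ that is at most $c^{-1/2}$ times as large. The dynamics reads
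\begin{align}
 M\ddot u+D\dot u=-B^\top\phi^S(y),\qquad
 \phi^S_e(y_e)=\frac{K_e}{\sqrt{W_e}}
 \begin{cases}
 F\big(x_e^0+y_e/\sqrt{W_e}\big)-\sin x^0_e, & e\notin S,\\
 -\sin x_e^0, & e\in S.
 \end{cases}
\end{align}
The map $\phi^S$ is the gradient of the convex potential $V_S(y)=\sum_e\int_0^{y_e}\phi_e^S$. Its deviation from the linearized intact network is the \emph{remainder}
$r^S(y)=y-\phi^S(y)$.

\begin{lem}[Convexity and remainder]
\label{lem:convex}
Let $S$ be admissible and $\mu=c\sigma$. Then $\phi^S$ is $c^{-1}$-Lipschitz on $\mathbb R^m$, $\|\phi^S(0)\|\le C$, and
\begin{align}
 \langle\phi^S(y)-\phi^S(y'),y-y'\rangle\ge\mu\|y-y'\|^2\qquad\text{for }y,y'\in U.
 \label{eq:monotone}
\end{align}
For all $y,y'\in\mathbb R^m$ whose norms are bounded by a constant,
\begin{align}
 \|r^S(y)\|_1\le C,\qquad \|r^S(y)-r^S(y')\|\le C\|y-y'\|_\infty .
 \label{eq:remainder}
\end{align}
\end{lem}

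\begin{proof}
For $e\notin S$, the function $\phi_e^S$ vanishes at $0$ and has derivative $F'/\cos x_e^0\in[c,1/c]$. For $e\in S$, it is constant with square at most $\kappa/c$. Together with Eq.~\eqref{eq:rho}, this proves the first three claims.

For $e\notin S$, the derivative of $\phi_e^S$ equals $1$ at $0$ and is $c^{-3/2}$-Lipschitz. Hence $r_e^S(0)=0$ and
$|r_e^S(y_e)-r_e^S(y'_e)|\le c^{-3/2}(|y_e|+|y'_e|)\,|y_e-y'_e|$.
The at most $k$ other components equal $y_e$ plus a bounded number. Summing gives Eq.~\eqref{eq:remainder}.
\end{proof}

In particular, $V_S$ is Lipschitz on bounded sets, and
\begin{align}
 \tfrac{\mu}{4}\|y\|^2-C\le V_S(y)\le C(1+\|y\|^2)\qquad\text{for }y\in U.
 \label{eq:coercive}
\end{align}
We take $\xi=(y,w)$ with $w=D^{-1/2}M\dot u$ as the state of the system. It satisfies
\begin{align}
 \dot y=RD^{1/2}\dot u,\qquad \dot w=-D^{1/2}\dot u-R^\top\phi^S(y).
 \label{eq:state}
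\end{align}

\begin{lem}[Energy bounds]
\label{lem:energy}
Along every admissible contingency, $\|y\|^2+\dot u^\top M\dot u\le C$. Moreover, $\|\xi(t)-\xi(t')\|\le C|t-t'|^{1/2}$ whenever $|t-t'|\le1$.
\end{lem}

\begin{proof}
Within a stage, the energy $\HH=V_S(y)+\frac12\dot u^\top M\dot u$ satisfies $\dot\HH=-\dot u^\top D\dot u$. By Eq.~\eqref{eq:coercive}, a bound on $\|y\|^2+\dot u^\top M\dot u$ at the start of the stage bounds this quantity throughout the stage, and also bounds the dissipated energy. Induction over the $k$ stages gives the first claim and $\int_0^\infty\dot u^\top D\dot u\,dt\le C$. The second claim follows from Eq.~\eqref{eq:state} and the Cauchy--Schwarz inequality.
\end{proof}

Long stages will be compared with the overdamped flow
\begin{align}
 \dot{\bar y}=-\Lambda\phi^S(\bar y).
 \label{eq:overdamped}
\end{align}
The next lemma is a version of the classical smoothing estimate for convex gradient flows~\cite{brezis1973}.

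\begin{lem}[Overdamped flow]
\label{lem:overdamped}
Let $S$ be admissible, let $y^*$ minimize $V_S$ on $U$, and let $\bar y$ solve Eq.~\eqref{eq:overdamped} with $\bar y(0)\in U$ and $\|\bar y(0)\|\le C$. Then, for $0<t'\le t$,
\begin{align}
 \|\bar y(t)\|\le C,\qquad
 \|\bar y(t)-\bar y(t')\|^2\le C\log(t/t'),\qquad
 \|\bar y(t)-y^*\|\le Ce^{-\mu\lambda t}.
\end{align}
\end{lem}

\begin{proof}
Let $q=R^\top\phi^S(\bar y)$. Then $\frac{d}{dt}V_S(\bar y)=-\|q\|^2$, so Eq.~\eqref{eq:coercive} gives the first bound and $\int_0^\infty\|q\|^2dt\le C$. Since $\dot{\bar y}=-Rq\in U$,
\begin{align}
 \tfrac12\tfrac{d}{dt}\|q\|^2=-\langle\dot{\bar y},(\phi^S)'(\bar y)\,\dot{\bar y}\rangle\le-\mu\|\dot{\bar y}\|^2 .
\end{align}
Multiplying by $t$ and integrating by parts yields $\int_0^\infty t\|\dot{\bar y}\|^2dt\le C$. The Cauchy--Schwarz inequality gives the second bound. Finally, strong convexity on $U$ implies
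$\|q\|^2\ge\lambda\|\Pi\phi^S(\bar y)\|^2\ge2\mu\lambda\,[V_S(\bar y)-V_S(y^*)]$.
The bracket thus decays at rate $2\mu\lambda$, and it is at least $\frac\mu2\|\bar y-y^*\|^2$.
\end{proof}

\section{A posteriori error bounds for trajectories}

The error bounds of Ref.~\cite{bacic2026} use strong convexity to certify an arbitrary approximate fixed point. We need a counterpart for approximate trajectories whose error does not grow with time. It will control both the effect of inertia and the error of a time discretization.

\begin{lem}[Error bound at late times]
\label{lem:shadow}
Let $S$ be admissible and $\tau>0$. Let $y(t),\eta(t)\in U$ and $\HH(t)\ge V_S(y(t))$ be locally Lipschitz on $[0,\infty)$, with $\HH(0)\le C$ and $\|\eta(0)\|\le C$. Suppose that for some measurable $\zeta(t)$ and almost all $t$,
\begin{align}
 \dot y+\dot\eta&=-\Lambda\big(\phi^S(y)+\zeta\big),\\
 \|\zeta\|^2+\|\eta\|^2+\tau^2\|\dot y\|^2+\HH-V_S(y)&\le-C\tau\dot\HH .
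 \label{eq:dissipation}
\end{align}
Let $\bar y$ solve Eq.~\eqref{eq:overdamped} with $\bar y(0)=y(0)+\eta(0)$. Then, for all $t\ge16\tau$,
\begin{align}
 \|y(t)-\bar y(t)\|+\HH(t)-V_S(y(t))\le C(\tau/t)^{1/16},
\end{align}
with a constant that does not depend on $\tau$.
\end{lem}

\begin{proof}
The function $\HH$ is nonincreasing. By Eq.~\eqref{eq:coercive} it is bounded below, and $\|y\|\le C$. The left side of Eq.~\eqref{eq:dissipation} therefore has integral at most $C\tau$. The vector $v=y+\eta-\bar y\in U$ starts at zero, and Lemma~\ref{lem:convex} gives
\begin{align}
 \tfrac12\tfrac{d}{dt}\,v^\top\Lambda^+v
 =-\langle v,\phi^S(y)-\phi^S(\bar y)+\zeta\rangle
 \le-\tfrac\mu2\|y-\bar y\|^2+C\big(\|\eta\|^2+\|\zeta\|^2\big).
\end{align}
Hence the nonnegative function $g=\|y-\bar y\|^2+\HH-V_S(y)$ satisfies $\int_0^\infty g\,dt\le C\tau$.

It remains to exclude short bursts of $g$ at late times. Put $\nu=(\tau/t)^{1/16}$, so that $\nu^8\le1/4$. By averaging, there are times
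\begin{align}
 t_-\in[t-\tau\nu^{-8},\,t],\qquad
 t'\in[t,\,t+\tau\nu^{-2}],\qquad
 t_+\in[t+\tau\nu^{-8},\,t+2\tau\nu^{-8}]
\end{align}
with $g(t_\pm)\le C\nu^8$ and $g(t')\le C\nu^2$. Since $\log(t_+/t_-)\le C\nu^8$, Lemma~\ref{lem:overdamped} shows that $\bar y$ varies by at most $C\nu^4$ on $[t_-,t_+]$. It follows that
\begin{align}
 |\HH(t_\pm)-V_S(\bar y(t))|\le C\nu^4 .
\end{align}
Integrating Eq.~\eqref{eq:dissipation} over $[t_-,t_+]$ now gives $\tau\int_{t_-}^{t_+}\|\dot y\|^2\le C\nu^4$. By the Cauchy--Schwarz inequality, $\|y(t)-y(t')\|\le C\nu$. Comparing $y$ and $\bar y$ at time $t'$, we obtain $\|y(t)-\bar y(t)\|\le C\nu$. Finally, $\HH(t)\le\HH(t_-)\le V_S(y(t))+C\nu$.
\end{proof}

We now approximate a stage of any duration by a bounded number of steps. Let $a(t)=\operatorname{diag}(e^{-tD_n/M_n})$, with entry zero where $M_n=0$, and define
$A(t)(y,w)=\big(y+R(I-a(t))w,\ a(t)w\big)$.
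Then $A(t)A(t')=A(t+t')$ and $\|A(t)\|\le2$. Within a stage, Eq.~\eqref{eq:state} integrates to
\begin{align}
 \xi(t)=A(t)\xi(0)-\int_0^tA(t-t')\big(0,R^\top\phi^S(y(t'))\big)\,dt' .
 \label{eq:duhamel}
\end{align}
We use three kinds of steps:
\begin{align}
 &\text{short step of size }h\le1: & \xi&\mapsto A(h)\xi-\textstyle\int_0^hA(t')\,dt'\,\big(0,R^\top\phi^S(y)\big),\nonumber\\
 &\text{reset}: & \xi&\mapsto(y+Rw,\ 0),\label{eq:steps}\\
 &\text{long step of size }h>0: & \xi&\mapsto\big(y-\psi(h\Lambda)\phi^S(y),\ 0\big).\nonumber
\end{align}
The long step is a convex splitting step in the sense of Eyre~\cite{eyre1998}. Every step is Lipschitz in $\xi$ with constant $L_0=2+2/c$.

\begin{lem}[Approximation of one stage]
\label{lem:stage}
For every tolerance $\beta>0$ there are constants $J$ and $h_0$ with the following property. Each duration $d\ge0$ can be assigned a sequence of at most $J$ steps, chosen independently of $S$, in which all short steps have size $h_0$. For every stage of duration $d$ in an admissible contingency, this sequence maps the initial state to within $\beta$ of the final state. At most $C\log(2/\lambda)$ different sequences occur.
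\end{lem}

\begin{proof}
Measure time from the start of the stage, and extend the stage to all $t\ge0$. Let $\bar y$ solve Eq.~\eqref{eq:overdamped} with $\bar y(0)=y(0)+Rw(0)$.

\emph{Inertia.} Apply Lemma~\ref{lem:shadow} with $\tau=1$, $\eta=Rw$, $\zeta=0$ and the energy $\HH$. Its hypotheses follow from Eq.~\eqref{eq:state}, Lemma~\ref{lem:energy}, $\|R\|\le1$ and $M\preceq QD$. Since $\|w\|^2\le2Q\,[\HH-V_S(y)]$, we find
\begin{align}
 \|\xi(d)-(\bar y(d),0)\|\le Cd^{-1/32}\qquad\text{for }d\ge16.
 \label{eq:inertia}
\end{align}
Fix a constant $d_0\ge16$ beyond which this is at most $\beta/3$.

\emph{Long stages.} For $d\ge d_0$, round $d$ down to a point $d'$ of a geometric grid that runs from $d_0$ to $C/\lambda$. By Lemma~\ref{lem:overdamped}, a grid with $C\log(2/\lambda)$ points achieves $\|\bar y(d)-\bar y(d')\|\le\beta/3$ for all such $d$. Apply a reset, followed by $J_0$ long steps of size $h=d'/J_0$.

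The iterates start at $y_0=\bar y(0)$, and their increments $\Delta_j=y_{j+1}-y_j$ satisfy
$\Delta_j/h=-\Lambda\big(\phi^S(y_j)+2\Delta_j/c\big)$.
Their linear interpolant $\tilde y$, with $\tilde y(jh)=y_j$, thus solves
\begin{align}
 \dot{\tilde y}=-\Lambda\big(\phi^S(\tilde y)+\zeta\big),\qquad
 \zeta=\phi^S(y_j)-\phi^S(\tilde y)+2\Delta_j/c
 \quad\text{on }(jh,(j+1)h).
\end{align}
Here $\|\zeta\|\le3\|\Delta_j\|/c$ and $\langle\zeta,\Delta_j\rangle\ge\|\Delta_j\|^2/c$. As $\Lambda\succeq0$, we also have $\langle\phi^S(\tilde y)+\zeta,\Delta_j\rangle\le0$. Hence
$h\frac{d}{dt}V_S(\tilde y)\le-\|\Delta_j\|^2/c$.
Lemma~\ref{lem:shadow} now applies with $\tau=h$, $\eta=0$ and $\HH=V_S(\tilde y)$. It gives $\|y_{J_0}-\bar y(d')\|\le CJ_0^{-1/16}$, whatever the size of $h$. A constant $J_0$ makes this at most $\beta/3$.

\emph{Short stages.} For $d<d_0$, apply $\lfloor d/h_0\rfloor$ short steps. The iterates $\xi_j$ satisfy Eq.~\eqref{eq:duhamel} with $y(t')$ replaced by $y_{\lfloor t'/h_0\rfloor}$. By Lemma~\ref{lem:energy},
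\begin{align}
 \|\xi_j-\xi(jh_0)\|\le\frac{2h_0}{c}\sum_{i<j}\Big(\|\xi_i-\xi(ih_0)\|+C\sqrt{h_0}\Big).
\end{align}
By the discrete Gr\"onwall inequality, the final error, including the rounding of $d$, is at most $C\sqrt{h_0}\,e^{2d_0/c}$. A sufficiently small constant $h_0$ makes it at most $\beta$.
\end{proof}

For durations $d=(d_1,\dots,d_k)$, let $y^{\bS}(d)$ and $x^{\bS}(d)$ describe the state after the stages of $\bS$ have run for these durations. Every point of a trajectory has this form, with zero durations for the stages that have not yet begun.

\begin{cor}[Recursion of bounded depth]
\label{cor:recursion}
Fix $\beta>0$. For every $d$ there are a depth $J\le C$, stage labels $l(0),\dots,l(J-1)$, and $m\times m$ matrices $G_{ji}$ with $\|G_{ji}\|\le C$, all independent of the pattern, such that the recursion
\begin{align}
 y_j=\sum_{i<j}G_{ji}\,r^{S_{l(i)}}(y_i),\qquad j=0,\dots,J,
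 \label{eq:recursion}
\end{align}
satisfies $\|y_J-y^{\bS}(d)\|\le\beta$ for every admissible $\bS$. At most $C\log^k(2/\lambda)$ different recursions occur.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:stage} to the stages in reverse order. If stage $l$ uses at most $J_l$ steps, give it the tolerance $\beta_l=\beta L_0^{-(J_{l+1}+\dots+J_k)}/k$. After passing through the later steps, its error is at most $\beta/k$.

Substituting $\phi^S(y)=y-r^S(y)$, the $i$-th step of the combined sequence takes the form
$\xi_{i+1}=P_i\xi_i+P_i'\,r^{S_{l(i)}}(y_i)$,
with matrices of bounded norm that do not depend on $\bS$. Since $\xi_0=0$, Eq.~\eqref{eq:recursion} holds with $G_{ji}$ equal to the $y$-block of $P_{j-1}\cdots P_{i+1}P_i'$.
\end{proof}

\section{Sufficient and necessary conditions for $N-k$ security}

Fix a margin $\eps\in(0,\gamma)$, and take the recursions of Corollary~\ref{cor:recursion} with $\beta=\eps\sqrt c/4$. Let $\NN_\delta(e)$ be the set of lines $s$ such that $|(G_{ji})_{e,s}|>\delta$ for some matrix in at least one of these recursions.

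\begin{lem}[Bounded neighborhoods]
\label{lem:rows}
For every $\delta>0$ there is a constant $C$ with $|\NN_\delta(e)|\le C$ for all $e$.
\end{lem}

\begin{proof}
Row $e$ of any $G_{ji}$ arises from one fixed unit vector by applying a bounded number of transposed step matrices, each of norm at most $C$. Short steps and resets contribute only a bounded number of different matrices. The matrices of a long step have a single nonzero block, equal to $\psi(h\Lambda)$ or $I-\psi(h\Lambda)$. By Lemma~\ref{lem:net}, the images of one bounded vector under all step matrices therefore have a net of constant size, for any fixed accuracy.

If a bounded set has a $\delta'/(2C)$-net of constant size, its images under all step matrices thus have a $\delta'$-net of constant size. By induction on the number of factors, the set of all $e$-th rows has a $\delta/2$-net of constant size. Every $s\in\NN_\delta(e)$ indexes an entry of modulus above $\delta/2$ in some net vector. Each net vector has bounded norm, and so has a bounded number of such entries.
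\end{proof}

The small entries of the matrices need not be small in spectral norm. They can still be discarded, because they act on remainders of bounded $\ell^1$ norm. Let $[v]_\vartheta$ denote $v$ with all entries of modulus at most $\vartheta$ set to zero.

\begin{lem}[Sparse evaluation]
\label{lem:sparse}
There are positive constants $\delta$ and $\vartheta_0,\vartheta_1,\dots$ with the following property. Let $\hat G_{ji}$ differ from $G_{ji}$ by at most $\delta$ in every entry, and define
\begin{align}
 \hat y_j=\Big[\sum_{i<j}\hat G_{ji}\,r^{S_{l(i)}}(\hat y_i)\Big]_{2\vartheta_j},
 \qquad \hat x^{\bS}=x^0+W^{-1/2}\hat y_J .
 \label{eq:sparse}
\end{align}
Then $\|\hat x^{\bS}-x^{\bS}(d)\|_\infty\le\eps/2$ for every admissible $\bS$.
\end{lem}

\begin{proof}
The vectors in Eq.~\eqref{eq:recursion} satisfy $\|y_j\|\le C$, since the depth is bounded and $\|r^S(y)\|\le C(1+\|y\|)$. Set $\vartheta_j=C_0^j\delta$, with $C_0\ge1$ chosen below. We claim that
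\begin{align}
 |\hat y_{j,e}|\le2|y_{j,e}|\ \text{ for all }e,\qquad \|\hat y_j-y_j\|_\infty\le3\vartheta_j .
\end{align}
Both vectors vanish for $j=0$. If the claim holds for all $i<j$, then $\|\hat y_i\|\le2\|y_i\|$, so Eq.~\eqref{eq:remainder} applies. Before thresholding, each entry of the sum in Eq.~\eqref{eq:sparse} differs from the corresponding entry of $y_j$ by at most
\begin{align}
 \sum_{i<j}\Big(\delta\,\|r^{S_{l(i)}}(\hat y_i)\|_1
 +\|G_{ji}\|\,\|r^{S_{l(i)}}(\hat y_i)-r^{S_{l(i)}}(y_i)\|\Big)\le C\vartheta_{j-1}.
\end{align}
This constant depends on neither $\delta$ nor $C_0$. Choose $C_0\ge C$, so that the error is at most $\vartheta_j$.

If an entry is set to zero, then $|y_{j,e}|\le3\vartheta_j$. If it is kept, then $|y_{j,e}|>\vartheta_j$, and so $|\hat y_{j,e}|\le2|y_{j,e}|$. This proves the claim. Choose $\delta$ so that $3\vartheta_J\le\beta$ for the largest depth $J$. The total error in $x$ is then at most $2\beta/\sqrt c=\eps/2$.
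\end{proof}

\begin{thm}[Bounded watch lists]
\label{thm:watch}
There is a number $C=C(k,\gamma,\sigma,\kappa,Q,\eps)$ such that the following holds for every connected network and every operating point with $\|x^0\|_\infty\le\gamma$ that satisfy Eq.~\eqref{eq:assumptions}. Each line $e$ has a set $\WW_e\subseteq\EE$ with $|\WW_e|\le C$ such that, for every admissible pattern $\bS$ and all switching times,
\begin{align}
 \sup_{t\ge0}\big|x_e^{\bS}(t)-x_e^{\bS\cap\WW_e}(t)\big|\le\eps .
\end{align}
Both trajectories use the same switching times and the continued sine $F$. Each agrees with its physical counterpart until a line in service first exceeds $\gamma$.
\end{thm}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem:sparse}. Obtain $\hat G_{ji}$ from $G_{ji}$ by deleting all entries $(e,s)$ with $s\notin\NN_\delta(e)$. Let $\WW_e$ consist of the lines reachable from $e$ by at most $J$ moves, each from a line $e'$ to a member of $\NN_\delta(e')$, where $J$ is the largest depth. This set depends on neither the pattern nor the durations, and Lemma~\ref{lem:rows} bounds its size.

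The component $r_s^S(y)$ depends only on $y_s$ and on whether $s\in S$. By induction on $j$, the entry $\hat y_{j,e}$ depends on the pattern only through the lines reachable from $e$ by at most $j$ moves. Hence $\hat x_e^{\bS}=\hat x_e^{\bS\cap\WW_e}$. Both patterns are admissible, so Lemma~\ref{lem:sparse} places this number within $\eps/2$ of both $x_e^{\bS}(d)$ and $x_e^{\bS\cap\WW_e}(d)$, for every $d$.
\end{proof}

Let $\mathcal T$ be the family of admissible patterns whose lines all lie in a single watch list. It has at most $Cm$ members, and its security is clearly necessary for that of all admissible patterns. Up to the margin, it is also sufficient.

\begin{cor}[Sufficient and necessary condition]
\label{cor:security}
Under the assumptions of Theorem~\ref{thm:watch},
\begin{align}
 \max_{\bT\in\mathcal T}\Gamma(\bT)\ \le\ \max_{\bS\ \mathrm{admissible}}\Gamma(\bS)\ \le\ \max_{\bT\in\mathcal T}\Gamma(\bT)+\eps .
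\end{align}
In particular, if all patterns in $\mathcal T$ are $(\gamma-\eps)$-secure, then every admissible contingency keeps all lines in service within $\gamma$, and the physical system converges to a phase-locked state.
\end{cor}

\begin{proof}
Whenever $e$ is in service under $\bS$, it is also in service under $\bS\cap\WW_e\in\mathcal T$. The upper bound thus follows from Theorem~\ref{thm:watch}. Convergence follows from Eq.~\eqref{eq:inertia} and Lemma~\ref{lem:overdamped}, applied to the last stage.
\end{proof}

\section{Screening in nearly linear time}

Simulating the whole network for each member of $\mathcal T$ would still take quadratic time. Sparse evaluation avoids this. We count operations on real numbers, including elementary functions, at unit cost, and put
$\chi=(\max K_e/\min K_e)(\max D_n/\min D_n)$.

\begin{thm}[Screening]
\label{thm:algo}
Under the assumptions of Theorem~\ref{thm:watch}, there is a randomized algorithm that takes the network and its operating point as input and runs in expected time $Cm\log^{k+O(1)}(m\chi)$. With probability at least $1-1/m$, it returns a list of at most $Cm$ patterns such that:
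\begin{enumerate}
\item every admissible pattern that is not $\gamma$-secure has a restriction in the list;
\item no listed pattern is $(\gamma-\eps)$-secure, and all its sets have redundancy at least $\sigma/2$.
\end{enumerate}
\end{thm}

We use the following result of Kyng and Sachdeva~\cite[Theorem~3.1]{kyng2016}. Let $L$ be the Laplacian of a connected multigraph with $O(m)$ edges, and let $\eta,\alpha\in(0,1/2]$. In expected time $\eta^{-2}m\log^{O(1)}(m/\alpha)$ one can compute a sparse Cholesky factorization of a matrix $Z$ that satisfies $(1-\eta)L\preceq Z\preceq(1+\eta)L$ with probability at least $1-\alpha$. We locate large matrix entries with the sketch of Refs.~\cite{charikar2004,pagh2013}, whose short analysis is included. Such sketches were applied to electrical flows in Ref.~\cite{gao2021}.

\begin{proof}
Carry out the preceding constructions with $\sigma/2$ in place of $\sigma$. In our units, $\min D_n\le2m\max K_e$, so $1/\lambda\le Cm^3\chi$. There are therefore at most $C\log^k(m\chi)$ recursions. Each randomized subroutine is run with failure probability $(m\chi)^{-C}$, which allows a union bound.

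\emph{Matrix products.} The matrices of short steps and resets can be applied to a vector in $O(m)$ operations. For long steps,
\begin{align}
 \psi(h\Lambda)=hB\big(D+\tfrac{2h}{c}B^\top B\big)^{-1}B^\top ,
\end{align}
and the inverted matrix is a Laplacian with one additional grounded node. Replacing that Laplacian by its approximate factorization changes $\psi(h\Lambda)$ by $O(\eta)$ in norm. With a small constant $\eta$, we obtain for each $G=G_{ji}$ a fixed matrix $G'$ with $\|G'-G\|\le\delta/16$ that can be applied in time $Cm\log^{O(1)}(m\chi)$.

\emph{Large entries.} Label the lines with $\ell=\lceil\log_2m\rceil$ bits. Let $\EE_0=\EE$, and let $\EE_i$ contain the lines whose $i$-th bit is one. Independently give each line a random sign and a random one of $b$ buckets. For each bucket and each $i\in\{0,\dots,\ell\}$, apply $G'$ to the signed indicator vector of the intersection of the bucket with $\EE_i$.

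Fix $e$ and $s$, and consider the bucket of $s$. After correcting for the sign of $s$, the $e$-th entry of the $i$-th product is $G'_{e,s}\mathbf 1_{s\in\EE_i}$ plus noise of second moment at most $\|G'\|^2/b$. For $b=C\ell$, all $\ell+1$ noise terms have modulus at most $\delta/8$ with probability at least $2/3$. If also $|G'_{e,s}|>\delta/2$, the label of $s$ can be read off by testing which of these entries exceed $\delta/4$ in modulus.

Repeat this $C\log(m\chi)$ times and collect the decoded labels in each row. With the required probability, all entries above $\delta/2$ are found, and the medians of the estimates with $i=0$ are within $\delta/8$ for all pairs $(e,s)$. Keep the candidates whose median exceeds $\delta/4$ in modulus. The resulting matrix $\hat G$ is within $\delta$ of $G$ in every entry, and its $e$-th row is supported in $\NN_{\delta/16}(e)$. The same procedure gives a sparse symmetric approximation of $\Pi$ with entrywise error $\sigma/(4k)$. It determines the redundancy of any set of at most $k$ lines to within $\sigma/4$.

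\emph{Enumeration.} Define $\WW'_e$ like $\WW_e$, with $\NN_{\delta/16}$ in place of $\NN_\delta$. Run through all stages $l$, all recursions with $d_{l+1}=\dots=d_k=0$, and all lines $e$. The lines reachable from $e$ by at most $J$ moves along nonzero entries of the $\hat G_{ji}$ form a set $\hat\WW\subseteq\WW'_e$ of bounded size. For each pattern $\bT$ within $\hat\WW$ with $e\notin T_l$, evaluate $\hat x_e^{\bT}$ by Eq.~\eqref{eq:sparse}. This takes a bounded number of operations. List $\bT$ if $|\hat x_e^{\bT}|>\gamma-\eps/2$ and all its estimated redundancies are at least $3\sigma/4$.

Every listed pattern lies in some $\WW_e'$, so there are at most $Cm$ of them. Its redundancies are at least $\sigma/2$, and Lemma~\ref{lem:sparse} gives $\Gamma(\bT)>\gamma-\eps$. Conversely, suppose that an admissible $\bS$ drives a line $e\notin S_l$ beyond $\gamma$ during stage $l$. For the corresponding recursion, $|\hat x_e^{\bS\cap\hat\WW}|=|\hat x_e^{\bS}|>\gamma-\eps/2$. Hence $\bS\cap\hat\WW$ is listed.
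\end{proof}

An empty list thus certifies every admissible contingency, for all switching times, with the stated probability. Since restrictions of constant patterns are constant, the theorem also holds if only simultaneous outages are considered.

\section{Tightness of the assumptions}

Two examples with $k=1$ and $M=0$ show that Theorem~\ref{thm:watch} needs the bounds on redundancy and loading. Choose $\alpha\in(0,\gamma)$ with $2\sin\alpha\le\sin\gamma$, and let $\eps<\sin\alpha$.

First take a ring with an even number $m$ of unit couplings and alternating phase differences $\pm\alpha$. Opening any line changes the final flow on every other line by $\sin\alpha$. Each watch list must therefore contain all other lines. Here $\kappa=1$, but the redundancy of a line is $1/m$.

Next replace each line of this ring by two parallel lines of coupling $K$, and insert into the ring one line $e$ with unit coupling and zero phase difference. Every doubled line has redundancy at least $1/2$. As $K\to\infty$, opening any one of them doubles the flow on its twin and shifts the final value of $x_e$ by $\arcsin(2\sin\alpha)-\alpha\ge\sin\alpha$. For large $K$, the list $\WW_e$ must again contain all other lines.

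The margin is needed for a computational reason. Under the exponential time hypothesis, no algorithm decides in time $f(k)n^{o(k)}$, with $f$ computable, whether a regular graph on $n$ vertices has a clique of size $k$~\cite[Chaps.~13 and~14]{cygan2015}.

\begin{thm}[Exact screening is hard]
\label{thm:hard}
Under the exponential time hypothesis, no algorithm decides in time $f(k)m^{o(k)}$, with $f$ computable, whether all patterns of a network with given injections are $\gamma$-secure. This holds even for $\gamma=\pi/4$, $M=0$, couplings in $\{1/2,1\}$, polynomially bounded $\chi$, and $\rho(S)\ge1/2$ for all sets of at most $k$ lines.
\end{thm}

\begin{proof}
Take a $b$-regular graph on $n$ vertices. We may assume that $n$ is large in terms of $k$. Add a source $a$ and a sink $o$ with injections $P$ and $-P$. Join every original vertex $v$ to $a$ by one line, and to $o$ by $\Delta=n^4$ parallel lines. These lines and the original edges have unit coupling. Finally, add a line $ao$ of coupling $1/2$.

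\emph{Steady states.} For $|S|\le k$, hold $\theta_a-\theta_o=x$ fixed and solve the balance equations for $\varphi_v=\theta_v-\theta_o$. Let $I_S(x)$ be the resulting flow from $a$ to $o$. Its derivative is an effective conductance and lies in $[0,n+1]$. At $x=\gamma$, the maximum principle gives $0\le\varphi_v=O(1/\Delta)$. Put $s=\sin\gamma=\cos\gamma$.

If $S$ contains fewer than $k$ of the lines $av$, then $I_S(\gamma)\ge(n-k+1)s-O(n/\Delta)$. Otherwise $S=\{av:v\in X\}$ with $|X|=k$, and
\begin{align}
 \Delta\sin\varphi_v=\mathbf 1_{v\notin X}\sin(\gamma-\varphi_v)-\sum_{v'\sim v}\sin(\varphi_v-\varphi_{v'}).
\end{align}
Thus $\varphi_v=\mathbf 1_{v\notin X}\,s/\Delta+O(n/\Delta^2)$. Substituting once more gives, for $v\notin X$,
\begin{align}
 \varphi_v=\varphi_*-\frac{s\,j_v}{\Delta^2}+O(n^2/\Delta^3),\qquad
 \varphi_*=\frac s\Delta-\frac{s^2}{\Delta^2},
\end{align}
where $j_v$ counts the neighbors of $v$ in $X$. If $X$ spans $e(X)$ edges, then $\sum_{v\notin X}j_v=bk-2e(X)$. Therefore
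\begin{align}
 I_S(\gamma)=I_*-\frac{e(X)+O(1/n)}{\Delta^2},\qquad
 I_*=\frac s2+(n-k)\sin(\gamma-\varphi_*)+\frac{bk}{2\Delta^2}.
\end{align}
Choose a rational $P$ with $O(\log n)$ bits within $\Delta^{-2}/10$ of $I_*-\big(\binom k2-\frac12\big)\Delta^{-2}$.

Since $I_\emptyset(\gamma)>P$, the intact network has an operating point with all phase differences below $\gamma$. Every other node is joined to $o$ by at least $n$ edge-disjoint paths of length at most two. Hence $\Pi_{e,e}=O(1/n)$ for all $e$, and $\rho(S)\ge1-\sum_{e\in S}\Pi_{e,e}\ge1/2$.

If $X$ is a clique, then $I_S(\gamma)<P$. After $S$ is opened, the phase difference across $ao$ converges to a value above $\gamma$, so this pattern is not secure.

\emph{Transients.} Suppose that there is no clique of size $k$, and put $\eps_0=\Delta^{-2}/(8n+8)$. For all $|S|\le k$, we then have $I_S(x)\ge P+\Delta^{-2}/8$ if $x\ge\gamma-\eps_0$, and $I_S(x)\le P-1$ if $x\le1/2$. In particular, $1/2<x(0)<\gamma-\eps_0$.

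The dampings are $D_v=1$ and $D_a=D_o=\Theta$. Let $q$ denote polynomials in $n$ that are independent of $k$ and $\Theta$. Lemma~\ref{lem:energy} gives $|\dot\theta_a|,|\dot\theta_o|\le q/\Theta$. Up to a forcing of this size, $\varphi$ follows the gradient flow of a potential with Hessian at least $I$, whose minimizer moves with speed at most $q/\Theta$. During stage $l$, it therefore stays within $q(e^{-(t-t_l)}+1/\Theta)$ of that minimizer. Consequently,
\begin{align}
 \big|\Theta\dot x-2\big(P-I_{S_l}(x)\big)\big|\le q\big(e^{-(t-t_l)}+1/\Theta\big).
\end{align}
Let $\Theta$ be a sufficiently high fixed power of $n$. Outside $[1/2,\gamma-\eps_0]$, the restoring term dominates $q/\Theta$, and the exponential terms move $x$ by at most $kq/\Theta$ in total. Thus $0<x\le\gamma-\eps_0/2$ at all times.

At a node where $\varphi_v$ is minimal and negative, $\dot\varphi_v\ge|\varphi_v|-q/\Theta$. At a node where it is maximal and positive, $\dot\varphi_v\le2-c(\Delta-k)\varphi_v$. Hence $-\eps_0/2\le\varphi_v\le O(1/\Delta)$, and all phase differences remain at most $\gamma$.

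All patterns are therefore secure exactly when there is no clique of size $k$. The network has $m=O(n^5)$ lines, which proves the theorem.
\end{proof}

\section{Conclusion}

We have shown that, up to a fixed margin, the transient response of a line to $k$ outages depends on a bounded set of other lines. This holds on any topology and for all switching times, provided that loading and inertia are bounded and the outages stay away from islanding. Transient $N-k$ security then reduces to linearly many patterns, and these can be screened in nearly linear time.

The constants in the proof are far too large for direct use. They grow with $k$ through repeated exponentiation, so the results settle the scaling with network size and leave the size of watch lists in real grids open. It also remains open whether the bound on inertia can be removed, and whether the theorems extend to Ohmic losses and variable voltage magnitudes.

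\begin{thebibliography}{99}

\bibitem{witthaut2022} D. Witthaut, F. Hellmann, J. Kurths, S. Kettemann, H. Meyer-Ortmanns, and M. Timme, Collective nonlinear dynamics and self-organization in decentralized power grids, Rev. Mod. Phys. \textbf{94}, 015005 (2022).

\bibitem{schaefer2018} B. Sch\"afer, D. Witthaut, M. Timme, and V. Latora, Dynamically induced cascading failures in power grids, Nat. Commun. \textbf{9}, 1975 (2018).

\bibitem{dorfler2013} F. D\"orfler, M. Chertkov, and F. Bullo, Synchronization in complex oscillator networks and smart grids, Proc. Natl. Acad. Sci. USA \textbf{110}, 2005 (2013).

\bibitem{jafarpour2019} S. Jafarpour and F. Bullo, Synchronization of Kuramoto oscillators via cutset projections, IEEE Trans. Autom. Control \textbf{64}, 2830 (2019).

\bibitem{hartmann2024} C. Hartmann, P. C. B\"ottcher, D. Gross, and D. Witthaut, Synchronized states of power grids and oscillator networks by convex optimization, PRX Energy \textbf{3}, 043004 (2024).

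\bibitem{bacic2026} I. Ba\v{c}i\'c, C. Hartmann, P. C. B\"ottcher, D. Gross, A. Benigni, and D. Witthaut, Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids, arXiv:2610.24595 (2026).

\bibitem{bacic2026b} I. Ba\v{c}i\'c, P. C. B\"ottcher, M. Hunkem\"oller, C. Hartmann, D. Gross, A. Benigni, and D. Witthaut, Phase locking in oscillator networks with uncertain and state-dependent couplings, arXiv:2611.06466 (2026).

\bibitem{bienstock2010} D. Bienstock and A. Verma, The $N-k$ problem in power grids: New models, formulations and numerical experiments, arXiv:0912.5233 (2009).

\bibitem{kaiser2020} F. Kaiser, J. Strake, and D. Witthaut, Collective effects of link failures in linear flow networks, New J. Phys. \textbf{22}, 013053 (2020).

\bibitem{turitsyn2012} K. S. Turitsyn and P. A. Kaplunovich, Fast algorithm for N-2 contingency problem, arXiv:1211.0728 (2012).

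\bibitem{thacker2026} T. N. Thacker, Minimum bounding sets for N-1-1 branch contingencies under thermal and voltage limits in linear network models, arXiv:2610.12606 (2026).

\bibitem{certified2026} Certified AC N-1-1 contingency screening using guaranteed bounds on the error of the linear prediction, arXiv:2612.13377 (2026).

\bibitem{vu2017} T. L. Vu and K. Turitsyn, A framework for robust assessment of power grid stability and resiliency, IEEE Trans. Autom. Control \textbf{62}, 1165 (2017).

\bibitem{chertkov2026} M. Chertkov, When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability, arXiv:2609.27989 (2026).

\bibitem{almada2026} A. Almada, L. Pagnier, I. Goldshtein, S. R. Kazi, and M. Chertkov, Real-time dynamic N-1 screening: Identifying high-risk lines and transformers after common faults, arXiv:2602.12293 (2026).

\bibitem{brezis1973} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert} (North-Holland, Amsterdam, 1973).

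\bibitem{eyre1998} D. J. Eyre, Unconditionally gradient stable time marching the Cahn--Hilliard equation, MRS Proc. \textbf{529}, 39 (1998).

\bibitem{kyng2016} R. Kyng and S. Sachdeva, Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple, arXiv:1605.02353 (2016).

\bibitem{charikar2004} M. Charikar, K. Chen, and M. Farach-Colton, Finding frequent items in data streams, Theor. Comput. Sci. \textbf{312}, 3 (2004).

\bibitem{pagh2013} R. Pagh, Compressed matrix multiplication, ACM Trans. Comput. Theory \textbf{5}, 9 (2013).

\bibitem{gao2021} Y. Gao, Y. P. Liu, and R. Peng, Fully dynamic electrical flows: Sparse maxflow faster than Goldberg--Rao, arXiv:2101.07233 (2021).

\bibitem{cygan2015} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, \emph{Parameterized Algorithms} (Springer, Cham, 2015).

\end{thebibliography}

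\end{document}
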